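# Empirical Choice of Histogram Width and Origin for Square Integrable Densities on the Line

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rudemo's unbiased estimator of quadratic risk is minimized over histograms on the real line with cells of equal length, with no restriction on width or origin. The density is only assumed to be square integrable. For sample sizes above an absolute constant we prove an oracle inequality whose leading factor is bounded uniformly in the density. When all widths and origins compete, the ratio of the resulting loss to the least possible loss tends to one in probability if and only if the density is not itself a step function with equal cells. For densities bounded by 2 with least risk at most $2D/n$, the minimax excess risk of the chosen partition has order $\sqrt{D\log D}/n$ on the unit interval ($D\le n^{1/3}/2$) and $D/n$ on the line ($D\le n/4$), provided that $D$ is large. The rule attains both orders.

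*Key words:* histogram, cross-validation, oracle inequality, asymptotic optimality, concentration function, minimax regret

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on the real line with a square integrable density $f$. Real numbers $b$ and $h>0$ determine a *regular partition* $\mathbf I=(I_k)$ with cells $I_k=(b+(k-1)h,\,b+kh]$, $k\in\mathbb Z$. We call $h$ its width and the points $b+kh$ its breakpoints. If $N_k$ observations fall in $I_k$, the histogram $\hat f_{\mathbf I}$ takes the value $N_k/(nh)$ there. With $\|\cdot\|$ denoting the norm of $L^2(\mathbb R)$, its loss and risk are

$$L(\mathbf I)=\|\hat f_{\mathbf I}-f\|^2,\qquad R(\mathbf I)=EL(\mathbf I).$$

Rudemo (1982) showed that $R(\mathbf I)-\|f\|^2$ has the unbiased estimator

$$\hat Q(\mathbf I)=\frac{2}{(n-1)h}-\frac{n+1}{n^2(n-1)h}\sum_kN_k^2. \tag{1.1}$$

Let $\mathcal A$ be a non-empty family of regular partitions, given by a Borel set of pairs $(b,h)$. The main case is the *full family* of all regular partitions. Write $L^*$ and $R^*$ for the infima of $L$ and $R$ over $\mathcal A$. Since the infimum of $\hat Q$ need not be attained, we study any measurable choice $\hat{\mathbf I}\in\mathcal A$ with

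$$\hat Q(\hat{\mathbf I})\le\inf_{\mathcal A}\hat Q+\eta, \tag{1.2}$$

where $\eta\ge0$ is a non-random tolerance.

For a fixed finite family Rudemo concluded from a variance bound that a risk minimizer is chosen with probability tending to one. He asked for a theorem covering growing or infinite families. For kernel estimators such theorems were given by Hall (1983) and Stone (1984). For histograms, in any dimension, Stone (1985) proved that the loss ratio tends to one almost surely. He assumed that $f$ is bounded, that the size of the family is polynomial in $n$, and that the bias is bounded below by a power of the cell size.

Later work is non-asymptotic and treats cross-validation as penalization, following Birgé & Massart (1997). Lerasle (2012) obtained a leading factor tending to one without assuming $f$ bounded. His families are countable, and his conditions require $nR^*/(\log n)^\gamma\to\infty$ for some $\gamma>1$. Celisse (2014) treated $f\in L^2[0,1]$ and families of polynomial size, under two-sided power bounds for the bias. Arlot & Lerasle (2016) treated bounded $f$ and finite families with widths at least $1/n$. They obtained a factor $1+\varepsilon$ and a remainder of order $(\log\#\mathcal A)^2/(\varepsilon^3n)$. These three papers also cover other projection estimators. For $L^1$ loss and a different rule, see Devroye & Lugosi (2004).

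We consider regular histograms on the line and remove the conditions on the family, the bias and the density. Theorem 1 is an oracle inequality for every square integrable $f$ and every $\mathcal A$. Theorem 2 gives the exact condition for asymptotic optimality in the full family. Theorem 3 shows that the remainder in Theorem 1 has the minimax order in two different regimes.

The full family is larger than its two parameters suggest. A very small change of $h$ can move the breakpoints almost independently in regions that are far apart. This is the main difficulty in the upper bounds, and it produces one of the lower bounds.

## 2. Choice by minimization of the risk estimator

Let $\Pi_{\mathbf I}$ be the orthogonal projection on the functions that are constant on the cells of $\mathbf I$, and put $f_{\mathbf I}=\Pi_{\mathbf I}f$. We call $f$ a *regular step function* if $f=f_{\mathbf I}$ almost everywhere for some regular $\mathbf I$. Let $\nu$ be the empirical measure minus $P$, and put

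$$B(\mathbf I)=\|f-f_{\mathbf I}\|^2,\qquad V(\mathbf I)=\frac1h\sum_k\nu(I_k)^2,\qquad T(\mathbf I)=B(\mathbf I)+\frac1{nh}.$$

Then $L=B+V$ and $R=T-\|f_{\mathbf I}\|^2/n$. As $\|f_{\mathbf I}\|^2\le1/h$, the number $T^*=\inf_{\mathcal A}T$ satisfies

$$\|f\|^2/n\le T^*,\qquad R^*\le T^*\le R^*+\|f\|^2/n. \tag{2.1}$$

Lévy's concentration function $\kappa(t)=\sup_xP((x,x+t])$ obeys

$$\kappa(t)\le\|f\|\sqrt t,\qquad \kappa(s)\le2(s/t)\kappa(t)\quad(s\ge t). \tag{2.2}$$

Put $q(t)=\kappa(t)+(\log n)/n$ and

$$\rho(t)^2=\min\Big\{1,\ \inf_J\big[P(J^c)+q(t)\log(e+|J|/t)\big]\Big\}, \tag{2.3}$$

where $J$ ranges over bounded intervals and $|J|$ denotes length. Note that $\rho(t)^2\ge q(t)/2$.

**Theorem 1.** *There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$, every square integrable density, every $\mathcal A$ and every choice satisfying (1.2). Put $\rho=\rho(1/(nT^*))$. If $M$ is any of the quantities $L(\hat{\mathbf I})$, $L^*$, $R(\hat{\mathbf I})$, $R^*$, then*

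$$E|M-T^*|\le C(\rho T^*+\eta).$$

*In particular,*

$$EL(\hat{\mathbf I})\le(1+C\rho)\big(R^*+\|f\|^2/n\big)+C\eta,\qquad \rho\le1. \tag{2.4}$$

Here $R(\hat{\mathbf I})$ is the risk function evaluated at the chosen partition, which is the quantity in Rudemo's convergence statement.

**Theorem 2.** *Let $f$ be a fixed square integrable density, let $n\to\infty$, and suppose that $\eta\le1/n$.*

*(a) Let $\mathcal A$ vary with $n$ so that $R^*$ stays bounded and $nR^*\to\infty$. Then $L(\hat{\mathbf I})/R^*$, $L^*/R^*$ and $R(\hat{\mathbf I})/R^*$ tend to one in mean. If $nR^*\ge n^a$ for some $a>0$ and all large $n$, they also tend to one almost surely.*

*(b) Let $\mathcal A$ be the full family. If $f$ is not a regular step function, then $R^*$ is bounded and $nR^*\to\infty$, so that $L(\hat{\mathbf I})/L^*\to1$ in probability. If $f$ is a regular step function, then for every constant $K$,*

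$$\liminf_n\Pr\{L(\hat{\mathbf I})>KL^*\}>0.$$

For the next statement $\mathcal A$ is the full family and $D$ is an integer. Let $\mathcal F(D)$ consist of the densities with $f\le2$ and $R^*\le2D/n$, and let $\mathcal F_0(D)$ consist of those members that vanish outside $[0,1]$. Define the minimax regret of a class $\mathcal F$ by

$$\mathcal R(\mathcal F)=\inf_{\tilde{\mathbf I}}\sup_{f\in\mathcal F}E[R(\tilde{\mathbf I})-R^*],$$

where $\tilde{\mathbf I}$ ranges over all data-based choices of a regular partition.

**Theorem 3.** *There are absolute constants $c,C,D_0>0$ such that*

$$c\frac{\sqrt{D\log D}}n\le\mathcal R(\mathcal F_0(D))\le C\frac{\sqrt{D\log D}}n\qquad(D_0\le D\le n^{1/3}/2), \tag{2.5}$$

$$c\frac Dn\le\mathcal R(\mathcal F(D))\le C\frac Dn\qquad(D_0\le D\le n/4). \tag{2.6}$$

*Both upper bounds are attained by (1.2) with $\eta\le1/n$.*

By (2.5), the logarithm in (2.3) cannot be removed. By (2.6), no rule makes $ER(\tilde{\mathbf I})/R^*$ tend to one uniformly over densities on the line that are bounded by 2, even when $nR^*\to\infty$.

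*Example 1. Bounded support.* Let $f\le2$ vanish outside an interval of length $\ell$, and suppose that $y=nT^*\le n/\log n$. Then $q(1/y)\le3/y$, so

$$\rho T^*\le\sqrt{3y\log(e+\ell y)}\big/n. \tag{2.7}$$

*Example 2. Slowly growing $nR^*$.* On $[0,1]$ let $f=1+\sum_{j\ge1}c_j\chi_j$, where the $\chi_j$ are the Rademacher functions, $c_1\le1/2$ and $0<c_{j+1}\le c_j/3$. This density is one-to-one off a countable set, so it is not a step function. In the full family $nR^*\le2^j+n\sum_{i>j}c_i^2$ for every $j$. Thus $nR^*$ can tend to infinity as slowly as we please. Theorem 2 applies, whereas the optimality results quoted in Section 1 do not.

## 3. Preliminaries

We write $\|\cdot\|_p$ for the $p$th moment norm of a random variable. Here $p\ge4$ is arbitrary, $n\ge3$, and $\lesssim$ hides a constant depending only on $p$.

As in the papers cited above, the error of the risk estimator is split into a quadratic and a linear term. Fix $\mathbf I^*\in\mathcal A$ with $T(\mathbf I^*)<2T^*$ and put

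$$Z(\mathbf I)=V(\mathbf I)-\frac1{nh},\qquad W(\mathbf I)=\nu(f_{\mathbf I}-f_{\mathbf I^*}).$$

Then $L=T+Z$. Since $\|\hat f_{\mathbf I}\|^2=\|f\|^2-B+2\nu(f_{\mathbf I})+V$, formula (1.1) gives

$$\frac{n-1}{n+1}\hat Q+\|f\|^2+2\nu(f_{\mathbf I^*})=T-Z-2W-\frac2{n(n+1)h}. \tag{3.1}$$

*Standard position.* Let $S_m=(m-1,m]$ and $a_m=P(S_m)$. Let $f_0$ equal $a_m$ on $S_m$, and put $r=f-f_0$. We say that $f$ is in standard position if $\|r\|^2\le1/n$. In that case $\|f\|^2\le2$. We also put

$$d_l=a_{l+1}-a_l,\qquad A_l=a_l+a_{l+1},\qquad r_l^2=\int_{l-1}^{l+1}r^2,$$

so that $|d_l|\le A_l$, $\sum A_l=2$ and $\sum r_l^2\le2/n$.

Given $u\ge2T^*$, the width of $\mathbf I^*$ exceeds $1/(nu)$. Divide its cells into equal parts of length $w\in[1/(2nu),1/(nu)]$. The refined partition has $B\le u$. An affine change of variable takes it to $(S_m)$ and multiplies $B,V,T,Z,W$ and $u$ by $w$. In the new units $f$ is in standard position, $1/(2n)\le u\le1/n$, and $\rho(1)$ equals the former $\rho(w)$. We call this *standardizing at level $u$*.

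*Known inequalities.* Every regular partition is a limit of partitions with rational $b,h$ whose breakpoints converge from the right. Along such a sequence $T$, $Z$ and $W$ converge. It is therefore enough to bound suprema over countable classes.

Let $\mathcal G$ be a class of functions with $|g|\le M$ and $Pg^2\le v$, and put $\Sigma=\sup_{\mathcal G}|\nu(g)|$. Talagrand's (1996) inequality, in the form of Bousquet (2002), gives

$$\|(\Sigma-2E\Sigma)_+\|_p\lesssim\sqrt{v/n}+M/n. \tag{3.2}$$

Suppose also that $\gamma\ge e$ and that, for every $0<\varepsilon\le1$, the class is covered by $(\gamma/\varepsilon)^{12}$ brackets of $L^2(P)$-size $\varepsilon\sqrt v$. Then Lemma 19.36 of van der Vaart (1998) and (3.2) give

$$\|\Sigma\|_p\lesssim\sqrt{v\log\gamma/n}+M\log\gamma/n. \tag{3.3}$$

For an interval $S$, let $\omega(S)$ be the supremum of $|\nu|$ over its subintervals. For disjoint intervals $S$ with union $F$,

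$$\Big\|\Big(\sum_S\omega(S)^2\Big)^{1/2}\Big\|_p\lesssim\sqrt{P(F)/n}+1/n. \tag{3.4}$$

Indeed, symmetrization and Doob's inequality give $E\omega(S)^2\lesssim P(S)/n$. Now apply (3.2) to the functions $\sum c_S1_{S'}$, where $\sum c_S^2\le1$ and $S'$ is a subinterval of $S$.

Let $\xi_1,\dots,\xi_n$ be independent random signs, independent of the sample. For bounded symmetric kernels $K$ with degenerate Hoeffding projections $\bar K$,

$$\Big\|\sup_K\Big|\sum_{i\ne j}\bar K(X_i,X_j)\Big|\Big\|_p\lesssim\Big\|\sup_K\Big|\sum_{i\ne j}\xi_i\xi_jK(X_i,X_j)\Big|\Big\|_p. \tag{3.5}$$

This follows by decoupling, symmetrizing each argument and undoing the decoupling; see de la Peña & Giné (1999, Theorem 3.1.1 and Section 3.5). Finally, for a matrix $\mathsf A$ with zero diagonal, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives, with an absolute constant,

$$\|\xi^{\mathsf T}\mathsf A\xi\|_s\le C\big(\sqrt s\,|\mathsf A|_{\rm HS}+s|\mathsf A|_{\rm op}\big),\qquad s\ge1. \tag{3.6}$$

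**Lemma 1.** *Fix $s$ points in an interval $[x_0,x_0+\ell\tau]$. Number the cells of each regular partition consecutively, giving the number 0 to the cell containing $x_0$. The partitions with $h\ge\tau$ assign cell numbers to the points in at most $Cs^2(1+\ell)^2$ ways.*

*Proof.* Let $b$ be the first breakpoint not below $x_0$. The assignment is determined by the signs of $x-b-kh$, where $x$ is one of the points and $0\le k\le\lceil\ell\rceil$. These expressions are affine in $(b,h)$, and $N$ lines in the plane produce $O(N^2)$ sign patterns. ∎

## 4. The quadratic term

Fix $\tau>0$, an interval $S$ and the observations. Let $\mathcal E$ be the set of pairs $(i,j)$ with $X_i\in S$ and $0<X_j-X_i<2\tau$. Put $H_S=\sqrt{\#\mathcal E}$ and $\Lambda_S=\log(e+|S|/\tau)$. Let $\mu$ be the largest number of observations in an interval of length $2\tau$. With $K_{\mathbf I}(x,y)$ the indicator that $x$ and $y$ share a cell, put

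$$G_S=\sup_{\tau\le h<2\tau}\Big|\sum_{(i,j)\in\mathcal E}\xi_i\xi_jK_{\mathbf I}(X_i,X_j)\Big|.$$

**Lemma 2.** *Conditionally on the sample, $\|G_S\|_p\lesssim\sqrt{\Lambda_S}\,H_S+\Lambda_S\min(\mu,H_S)$.*

*Proof.* We use Dudley's (1978) sampling argument and chaining, as Nolan & Pollard (1987) do for $U$-processes. Drop the index $S$. The quadratic forms have 0–1 matrices supported on $\mathcal E$. Their Hilbert–Schmidt norms are at most $H$. Their row and column sums are at most $\mu$, so their operator norms are at most $\min(\mu,H)$.

Suppose that $N\ge2$ of these matrices are more than $\delta H$ apart in Hilbert–Schmidt norm. Any two differ on a fraction at least $\delta^2$ of $\mathcal E$. Hence $s=\lceil2\delta^{-2}\log N\rceil$ random elements of $\mathcal E$ distinguish them all with positive probability. Lemma 1 gives $N\lesssim s^2e^{2\Lambda}$, and therefore $\log N\lesssim\Lambda+\log(1/\delta)$.

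Take nets of radii $2^{-j}H/\Lambda$, $j\ge0$. The $p$-norm of a maximum of $N$ variables is at most $e$ times the largest of their $(p+\log N)$-norms. By (3.6), the first net contributes a multiple of $\sqrt\Lambda H+\Lambda\min(\mu,H)$. The links between nets $j-1$ and $j$ contribute a multiple of $(\Lambda+j)2^{-j}H/\Lambda$, and these terms sum to $O(H)$. ∎

**Lemma 3.** *Let $f$ be in standard position and put $Z_\tau=\sup_{\tau\le h<2\tau}|Z(\mathbf I)|$. Then*

$$\|Z_\tau\|_p\lesssim\frac{\rho(1)}{n\sqrt\tau}\qquad(\tau\ge1), \tag{4.1}$$

$$\|Z_\tau\|_p\lesssim\frac{j(\sqrt\tau+n^{-1/2})}{n\tau}\qquad(\tau=2^{-j},\ j\ge1). \tag{4.2}$$

*Proof.* We have $n^2hV(\mathbf I)=\sum_{i,j}\bar K_{\mathbf I}(X_i,X_j)$ and $|\bar K_{\mathbf I}(x,x)-1|\le2\kappa(h)$. By (3.5), for any division of the line into intervals $S$,

$$n\tau\|Z_\tau\|_p\lesssim\kappa(2\tau)+\frac1n\Big\|\sum_SG_S\Big\|_p. \tag{4.3}$$

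We bound the last norm by applying Minkowski's inequality and Lemma 2 conditionally on the sample. Write $N(F)$ for the number of observations in a set $F$.

Let $\tau\ge1$ and $q=q(1)$. Let $F$ be the line or the complement of a bounded interval $J$, and divide $F$ into intervals $S$ of length $2\tau$. Then $H_S^2\le N(S)N(S^+)$, where $S^+$ is $S$ extended by $2\tau$ to the right. The Cauchy–Schwarz inequality gives $\sum H_S\le2\sqrt{nN(F)}$. These intervals thus contribute a multiple of $\sqrt{P(F)+1/n}$ to (4.3). Taking $F=\mathbb R$ shows that $n\tau\|Z_\tau\|_p\lesssim1$.

For $F=J^c$ we use $J$ as one further interval, with $H_J^2\le n\mu$. Cut the line into $n$ intervals of probability $1/n$. This bounds $\mu$ by the maximum of $n$ binomial variables with means at most $n\kappa(2\tau)+2$. Hence

$$\|\mu\|_p\lesssim n\kappa(2\tau)+\log n\lesssim n\tau q.$$

With $y=\tau q\log(e+|J|)$, the right side of (4.3) is at most a multiple of $\sqrt{P(J^c)}+\sqrt y+y$. We use this bound if $y\le1$, and the bound from $F=\mathbb R$ otherwise. This proves (4.1).

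For (4.2) use the unit cells, for which $\Lambda_{S_m}\lesssim j$. Assign the block $(2i\tau,2(i+2)\tau]$, $i\in\mathbb Z$, to the unit cell containing its left half. Let $\tilde H_m^2$ be the sum of $N(\beta)(N(\beta)-1)$ over the blocks $\beta$ assigned to $S_m$. Then $H_{S_m}\le\tilde H_m$. Since $P(\beta)^2\le4\tau\int_\beta f^2$,

$$E\tilde H_m^2\lesssim n^2\tau(A_m^2+r_m^2).$$

As $\tilde H_m^2$ is an integer, $E\tilde H_m$ is bounded both by $E\tilde H_m^2$ and by its square root. Use the first bound when $r_m\ge A_m$ and the second otherwise. We obtain

$$E\sum_m\tilde H_m\lesssim\sum_m\big(n\sqrt\tau A_m+n^2\tau r_m^2\big)\lesssim n\sqrt\tau.$$

Moving one observation changes at most four block counts, and the increments of $N\mapsto\sqrt{N(N-1)}$ are at most $\sqrt2$. So $\sum\tilde H_m$ changes by at most $4\sqrt2$. The bounded differences inequality gives $\|\sum\tilde H_m\|_p\lesssim n\sqrt\tau+\sqrt n$. Finally $\kappa(2\tau)\lesssim\sqrt\tau$, and (4.2) follows from (4.3). ∎

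## 5. The linear term

Throughout this section $f$ is in standard position and $q=q(1)$. Put

$$g_{\mathbf I}=f_{\mathbf I}-f_0,\qquad\sigma=\sqrt{B(\mathbf I)}+n^{-1/2}.$$

Both $\|g_{\mathbf I}\|$ and $\|f_0-\Pi_{\mathbf I}f_0\|$ are at most $\sigma$. Even so, $g_{\mathbf I}$ may be large on a short interval next to a jump of $f_0$. We first bound such contributions by a peeling argument of the kind used in change-point estimation.

Let $\mathcal L$ be a set of integers and $\alpha=\sum_{l\in\mathcal L}A_l$. For $l\in\mathcal L$ with $d_l\ne0$ put

$$\beta_l=r_l^2+\frac{A_l}{n\alpha},\qquad Y_l=\sup_S\frac{|d_l\nu(S)|}{(d_l^2|S|+\beta_l)^{3/4}},$$

where $S$ ranges over intervals of length at most one with an endpoint at $l$. Put $\beta_l=Y_l=0$ if $d_l=0$, and let $Y_{\mathcal L}=(\sum_{\mathcal L}Y_l^4)^{1/4}$. Since $\sum\beta_l\le3/n$, Hölder's inequality gives, for $x_l\ge0$,

$$\sum_{\mathcal L}Y_l(x_l+\beta_l)^{3/4}\le Y_{\mathcal L}\Big(\sum_{\mathcal L}x_l+3/n\Big)^{3/4}. \tag{5.1}$$

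**Lemma 4.** $\|Y_{\mathcal L}\|_p\lesssim\sqrt\alpha\,n^{-1/4}$.

*Proof.* If $d_l^2|S|+\beta_l\le y$, then

$$d_l^2P(S)\le d_l^2\big(A_l|S|+r_l\sqrt{|S|}\big)\le2A_ly.$$

Apply (3.4) to the two largest such intervals. The supremum of $|d_l\nu(S)|$ over these $S$ then has $p$-norm at most a multiple of $\sqrt{A_ly/n}+A_l/n$. Summation over $y=2^k\beta_l$, $k\ge1$, gives

$$\|Y_l\|_p\lesssim(A_l/n)^{1/2}\beta_l^{-1/4}+(A_l/n)\beta_l^{-3/4}\lesssim(A_l\alpha/n)^{1/4},$$

where we used $\alpha\le2$. Now apply Minkowski's inequality to $\sum Y_l^4$. ∎

**Lemma 5.** *(a) Let $F$ be a union of unit cells and $\mathcal L$ the set of their endpoints. If $h\ge1$, then*

$$|\nu(g_{\mathbf I}1_F)|\lesssim\sigma\Big(\sum_{S_m\subset F}\omega(S_m)^2\Big)^{1/2}+Y_{\mathcal L}\sigma^{3/2}.$$

*(b) If $h<1$, then $|\nu(g_{\mathbf I})|\lesssim\sqrt{V(\mathbf I)/n}+Y_{\mathbb Z}\sigma^{3/2}$.*

*Proof.* (a) The breakpoints cut each unit cell into at most two pieces, and $g=g_{\mathbf I}$ is constant on each piece. Call a piece short if its length is less than $1/2$, and long otherwise. A short piece has one integer endpoint $l$. Since $h\ge1$, the piece on the other side of $l$ is long and lies in the same cell of $\mathbf I$. The values of $g$ on these two pieces differ by $\pm d_l$.

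Denote the short piece at $l$ by $e_l$, and let $e_l$ be empty if there is none. Define $\tilde g$ from $g$ by giving each short piece the value on the long piece across $l$. Each long piece is used at most twice, and the squared values of $g$ on the long pieces sum to at most $2\sigma^2$. Hence

$$g=\tilde g+\sum_l\pm d_l1_{e_l},\qquad\sum_{\rm pieces}\tilde g^2\lesssim\sigma^2,\qquad\sum_ld_l^2|e_l|=\|g-\tilde g\|^2\lesssim\sigma^2. \tag{5.2}$$

Apply the Cauchy–Schwarz inequality to $\nu(\tilde g1_F)$ and (5.1) to the remaining sum.

(b) Write $g=\Pi_{\mathbf I}r-(f_0-\Pi_{\mathbf I}f_0)$. The first part satisfies $|\nu(\Pi_{\mathbf I}r)|\le\sqrt{V(\mathbf I)}\,\|r\|$. The second vanishes except on cells with an integer $l$ in their interior. Let $l$ divide such a cell into a left part $S$ and a right part $S'$, of lengths $y$ and $y'$. On this cell

$$f_0-\Pi_{\mathbf I}f_0=d_l\Big(\frac yh1_{S'}-\frac{y'}h1_S\Big),$$

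which has squared norm $d_l^2yy'/h$. By concavity, its $\nu$-integral is at most $Y_l(2d_l^2yy'/h+\beta_l)^{3/4}$ in absolute value. The squared norms sum to at most $\sigma^2$, so (5.1) applies. ∎

**Lemma 6.** *The supremum of $|\nu(g_{\mathbf I})|$ over the partitions with $h\ge1$ and $B(\mathbf I)\le1/n$ has $p$-norm $\lesssim\rho(1)/n$.*

*Proof.* Here $\sigma\le2/\sqrt n$. Lemma 5(a) with $F=\mathbb R$, together with Lemma 4 and (3.4), gives the bound $1/n$.

Now let $J$ be a union of $\ell$ consecutive unit cells. Enlarging an arbitrary interval to this form only affects the constants. For $F=J^c$ we have $\alpha\le2P(J^c)+2q$, so the part outside $J$ has $p$-norm $\lesssim\sqrt{P(J^c)+q}/n$. It remains to prove that

$$\big\|\sup|\nu(g_{\mathbf I}1_J)|\big\|_p\lesssim\big(\sqrt{q\Lambda}+q\Lambda\big)/n,\qquad\Lambda=\log(e+\ell), \tag{5.3}$$

since the bound $1/n$ covers the case $q\Lambda>1$.

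By (2.2), $|g_{\mathbf I}|\le2q$. Since $f=f_0+r$, any function with $|\varphi|\le4q$ satisfies

$$P\varphi^2\le q\|\varphi\|^2+4qn^{-1/2}\|\varphi\|. \tag{5.4}$$

We may thus use (3.3) with $M=2q$ and $v=Cq/n$, once brackets have been constructed. By (5.2) the class has on $J$ the envelope

$$G(x)=\frac C{\sqrt n}+\sum_{l:\,d_l\ne0}|d_l|\,1\Big\{|x-l|\le\min\Big(\frac12,\frac C{nd_l^2}\Big)\Big\},\qquad\int_JG^2\lesssim\frac\ell n.$$

Using the envelope of the localized class, as in Giné & Koltchinskii (2006), avoids a factor $\log n$.

Let $J^+$ be the closure of $J$ extended by one unit on each side, and let $\delta\le1/4$. Choose a grid of $O(\ell/\delta)$ points in $J^+$ that contains the integers of $J^+$, has mesh at most $\delta$, and satisfies $\int G^2\le\delta/n$ over each grid interval in $J$. Put two partitions in the same class if

- they give the same cell numbers to all grid points, counted from the left end of $J^+$, and
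- the averages of $g_{\mathbf I}$ over the two added unit cells agree after rounding to multiples of $\sqrt{\delta/n}$.

These averages are at most $2/\sqrt n$ in absolute value. By Lemma 1 there are $O(\ell^4\delta^{-3})$ classes.

Fix a class. At most $\ell+1$ grid intervals in $J$ have endpoints with different cell numbers. On these we use the bracket $[-G,G]$. On any other grid interval in $J$, two members $\mathbf I,\mathbf I'$ of the class have $g_{\mathbf I}-g_{\mathbf I'}=c-c'$, where $c$ and $c'$ are the averages of $f$ over equally numbered cells $I_k$ and $I_k'$.

If these cells contain an endpoint of $J^+$, both contain the adjoining added unit cell, and $|c-c'|\le\sqrt{\delta/n}$. Otherwise their corresponding endpoints differ by at most $\delta$, and

$$|I_k\cap I_k'|\,(c'-c)=\int_{I_k'\setminus I_k}(f-c')-\int_{I_k\setminus I_k'}(f-c).$$

As $B(\mathbf I),B(\mathbf I')\le1/n$, this again gives $|c-c'|\lesssim\sqrt{\delta/n}$.

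After truncation at $\pm2q$, each class is therefore contained in a bracket whose width $\varphi$ satisfies $\|\varphi\|^2\lesssim\ell\delta/n$. Let $\delta$ be a small multiple of $\varepsilon^4/\ell$. By (5.4) the brackets have $L^2(P)$-size at most $\varepsilon\sqrt v$, and their number is at most $(C\ell/\varepsilon)^{12}$. Now (3.3) gives (5.3). ∎

## 6. The oracle inequality

For $k\ge1$ put $\Delta_k=\Delta_k'+\Delta_k''$, where

$$\Delta_k'=\sup|Z(\mathbf I)|,\qquad\Delta_k''=\sup|\nu(f_{\mathbf I}-f_{\mathbf I'})|,$$

and the suprema are over all regular partitions with $T<2^kT^*$. Let $k_n$ be the largest integer with $2^{k_n}\le n^{16}$.

**Lemma 7.** *For $1\le k\le k_n$,*

$$\|\Delta_k\|_p\lesssim2^kT^*\min\big(\sqrt k\,\rho,\ 2^{-k/40}\big). \tag{6.1}$$

*Further, there is a random variable $\Omega\ge0$ with $E\Omega\lesssim T^*/n^2$ and $\Pr(\Omega>0)\lesssim n^{-17}$ such that*

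$$|Z(\mathbf I)|+2|W(\mathbf I)|\le CT(\mathbf I)/n+\Omega\quad\text{whenever }T(\mathbf I)\ge2^{k_n}T^*. \tag{6.2}$$

*Proof.* First standardize at level $2^kT^*$. The partitions in question then have $h\ge1$ and $B\le1/n$. Sum (4.1) over $\tau=1,2,4,\dots$ and apply Lemma 6. In the original units this gives $\|\Delta_k\|_p\lesssim2^kT^*\rho(w)$, where $2^{-k-1}t\le w\le t=1/(nT^*)$. By (2.3), $\rho(w)^2\le(k+2)\rho^2$. This is the first bound in (6.1).

For the rest, standardize at level $2T^*$, so that $1/(4n)\le T^*\le1/(2n)$. If $T(\mathbf I)<2^kT^*$, then $h\ge2^{-k}$ and $\sigma^2\lesssim2^k/n$. Since $n^{-1/2}\le2^{-k/32}$, Lemma 3 gives

$$\|\Delta_k'\|_p\lesssim\frac{k2^k}n\big(2^{-k/2}+n^{-1/2}\big)\lesssim\frac{2^{k-k/40}}n.$$

In particular, the supremum of $V$ over these partitions has $p$-norm $\lesssim2^k/n$. Lemma 5 with $F=\mathbb R$, Lemma 4 and (3.4) now give $\|\Delta_k''\|_p\lesssim2^{3k/4}/n$. This proves the second bound.

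In (6.2) put $x=nT(\mathbf I)$, so that $x\ge n^{16}/8$ and $1/h\le x$. By (2.2), both $\kappa(h)/h$ and $|W(\mathbf I)|$ are $O(\sqrt x)$, and hence $O(T(\mathbf I)/n)$. Expanding $V$ gives

$$|Z(\mathbf I)|\le\frac1{n^2h}\sum_kN_k(N_k-1)+\frac{2\kappa(h)}h. \tag{6.3}$$

Let $s_2$ be the second smallest of the distances $|X_i-X_j|$, $i<j$, and put $\Omega=(1/s_2-n^{14})_+$. If $h\le s_2$, at most one pair shares a cell, and the first term in (6.3) is at most $2T(\mathbf I)/n$. Otherwise that term is at most $1/s_2\le n^{14}+\Omega\le8T(\mathbf I)/n+\Omega$.

A given pair is within distance $s\le1$ with probability at most $2s\|f\|^2\le4s$. Two given distinct pairs are both within distance $s$ with probability at most $4s\kappa(2s)\lesssim s^{3/2}$. Thus $\Pr(s_2\le s)\lesssim n^4s^{3/2}$. It follows that $\Pr(\Omega>0)\lesssim n^{-17}$ and $E\Omega\lesssim n^{-3}$. ∎

*Proof of Theorem 1.* Put $\Theta=|Z|+2|W|+2T/n$ and

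$$\Xi=2\Delta_1+\sum_{k=2}^{k_n}\big(2\Delta_k-2^{k-4}T^*\big)_++\Omega+\frac{CT^*}n. \tag{6.4}$$

If $k\ge2$ and $2^{k-1}T^*\le T<2^kT^*$, then $2^{k-4}T^*\le(T-T^*)/4$. For $n\ge n_0$ we also have $CT/n\le(T-T^*)/4+CT^*/n$. Together with (6.2), this shows that

$$\Theta(\mathbf I)\le\tfrac12\big(T(\mathbf I)-T^*\big)+\Xi\qquad\text{for all }\mathbf I\in\mathcal A. \tag{6.5}$$

Use $(x-c)_+\le x^{81}/c^{80}$ and (6.1) with $p=81$. The $k$th term of the sum in (6.4) then has expectation $\lesssim2^kT^*\sqrt k\,\rho\,2^{-2k}$. Since $1/n\lesssim\rho$, we obtain $E\Xi\lesssim\rho T^*$.

By (3.1), (1.2) and (6.5),

$$T(\hat{\mathbf I})-\Theta(\hat{\mathbf I})\le\inf_{\mathcal A}(T+\Theta)+\eta\le T^*+\Xi+\eta.$$

Using (6.5) again, and $|L-T|\le\Theta$, we find

$$0\le T(\hat{\mathbf I})-T^*\le4\Xi+2\eta,\qquad T^*-\Xi\le L^*\le L(\hat{\mathbf I})\le T^*+7\Xi+3\eta. \tag{6.6}$$

It remains to compare $R$ with $T$. The partition used for standardizing at level $2T^*$ has $B\le2T^*$ and width $w\in[t/4,t/2]$, where $t=1/(nT^*)$. Hence

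$$0\le T-R\le\frac{\|f\|^2}n\le\frac{2T^*}n+\frac{\kappa(w)}{nw}\lesssim q(t)T^*\lesssim\rho T^*. \tag{6.7}$$

The theorem follows from (6.6), (6.7) and (2.1). ∎

## 7. Asymptotic optimality

*Proof of Theorem 2(a).* Here $t=1/(nT^*)\to0$ and $1/t=O(n)$. By (2.2), $q(t)\log(e+|J|/t)\to0$ for each fixed $J$. Hence $\rho\to0$, and Theorem 1 gives convergence in mean.

Suppose now that $nR^*\ge n^a$, so that $q(t)=O(n^{-c})$ for some $c>0$. We claim that

$$\|(\Delta_k-2E\Delta_k)_+\|_p\lesssim q(t)^{1/4}\,2^kT^*. \tag{7.1}$$

Standardize at level $2^kT^*$ and write $q$ for $q(1)$ in the new units. It is at most the former $q(t)$. By (5.4) and (3.2), $\|(\Delta_k''-2E\Delta_k'')_+\|_p\lesssim\sqrt q/n$.

For $\Delta_k'$, let $\bar\omega$ be the supremum of $|\nu|$ over intervals of length at most one. Cut the line into at most $1+1/q$ intervals of probability $q$, the last possibly less. An interval of length one meets at most two of them. By (3.4),

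$$\|\bar\omega\|_p\lesssim q^{-1/p}\sqrt{q/n}\lesssim q^{1/4}/\sqrt n.$$

Replacing one observation changes $V(\mathbf I)$, for every $h\ge1$, by at most $C(\bar\omega+1/n)/n$. So the Doob martingale of $\Delta_k'$ has differences with $p$-norm $\lesssim q^{1/4}n^{-3/2}$. Burkholder's inequality gives $\|\Delta_k'-E\Delta_k'\|_p\lesssim q^{1/4}/n$, and (7.1) follows.

By (6.1), $\max_{k\le k_n}E\Delta_k/(2^kT^*)\to0$. Take $p$ large in (7.1) and recall that $k_n=O(\log n)$. The Borel–Cantelli lemma shows that, almost surely, $\max_{k\le k_n}\Delta_k/(2^kT^*)\to0$ and $\Omega=0$ for all large $n$. Thus $\Xi/T^*\to0$ almost surely, and (6.6) and (6.7) complete the proof. ∎

*Proof of Theorem 2(b).* Letting $h\to\infty$ shows that $T^*\le\|f\|^2$. Suppose that $nT^*$ is bounded along a subsequence. Along it there are partitions with $B\to0$ and widths bounded away from zero. The widths are also bounded above, because $B\ge\|f\|^2-1/h$. We may take $0\le b<h$ and pass to a limit of the pairs $(b,h)$.

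The function $B$ is continuous in $(b,h)$. This is clear when $f$ is continuous with compact support, and it follows in general because projections are contractions. The limiting partition therefore has $B=0$, so $f$ is a regular step function. In view of (2.1), this proves the first assertion.

Conversely, let $f=f_{\mathbf I^0}$, where $\mathbf I^0$ has width $h_0$. We use a contiguity argument. Choose a cell on which $f=c>0$. Let $\psi$ equal $h_0^{-1/2}$ on one half of this cell, $-h_0^{-1/2}$ on the other half, and zero elsewhere. For fixed $z>0$ and large $n$, the function $f_n=f+z\psi/\sqrt n$ is a density with $T^*\le2/(nh_0)$.

Under $f_n$, Theorem 1 gives $E\|\hat f_{\hat{\mathbf I}}-f_n\|^2\le C_1/n$, where $C_1$ does not depend on $z$. The cell probabilities of $\mathbf I^0$ are unchanged, so $E\|\hat f_{\mathbf I^0}-f\|^2\le1/(nh_0)$. By Markov's inequality, the event

$$\sqrt n\,\|\hat f_{\hat{\mathbf I}}-f\|\ge z-2\sqrt{C_1},\qquad\sqrt n\,\|\hat f_{\mathbf I^0}-f\|\le2/\sqrt{h_0}$$

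has probability at least $1/2$ under $f_n$. If $z$ is large enough, it implies $L(\hat{\mathbf I})>KL^*$, with losses measured from $f$. The likelihood ratio of the sample has second moment at most $\exp(z^2/c)$ under $f$. By the Cauchy–Schwarz inequality, the event has probability at least $\exp(-z^2/c)/4$ under $f$. ∎

## 8. Bounds for arbitrary methods of choice

The upper bounds in Theorem 3 follow from Theorem 1, since $nT^*\le2D+2$. We use (2.7) for (2.5) and $\rho\le1$ for (2.6). For $f\le2$ the differences $R-R^*$ and $T-T^*$ agree to within $2/n$. It is therefore enough to prove the lower bounds for $T-T^*$. Throughout, $D$ is large.

*The unit interval.* Let $\varphi(x)=1+s(x-\frac12)$ on $(0,1]$, with $s^2=6D^3/n\le1$, and let $\varphi=0$ elsewhere. A subscript on $T$ or $B$ indicates the underlying density. Every regular partition satisfies

$$nT_\varphi(\mathbf I)\ge3D/2-27. \tag{8.1}$$

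To see this, let first $h\le1/4$. At least $1/h-2$ cells lie in $[0,1]$, so

$$nT_\varphi(\mathbf I)\ge D^3h^2(1-2h)/2+1/h.$$

This is at least $3D/2-27$ if $h\le3/D$, and at least $9D/4$ otherwise. If $h>1/4$, some cell meets $[0,1]$ in a length of at least $1/5$, and $nB_\varphi(\mathbf I)\ge D^3/250$. This proves (8.1).

Let $j$ range over the $m=\lfloor\sqrt D\rfloor+1$ integers in $[D,D+\sqrt D]$. Let $\mathbf I^j$ have $b=0$ and $h=1/j$. Put $\psi_{\mathbf I}=\varphi-\Pi_{\mathbf I}\varphi$ and $\psi_j=\psi_{\mathbf I^j}$. Then $\|\psi_j\|^2=D^3/(2nj^2)$, so that

$$\frac D{4n}\le\|\psi_j\|^2\le\frac D{2n},\qquad nT_\varphi(\mathbf I^j)\le\frac{3D}2+2. \tag{8.2}$$

The $\psi_j$ are sawtooth functions. Their Fourier series give the identity of Franel (1924),

$$\frac{\langle\psi_j,\psi_k\rangle}{\|\psi_j\|\,\|\psi_k\|}=\frac{\gcd(j,k)^2}{jk}.$$

For $j\ne k$ this is at most $1/D$. The Gram matrix of the normalized $\psi_j$ thus has norm at most 2.

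Put $\theta^2=(\log m)/(2D)$ and $f_j=\varphi-\theta\psi_j$. This is a density with values in $[1/2,3/2]$ on $(0,1]$, and

$$T_j(\mathbf I^j)=T_\varphi(\mathbf I^j)-(2\theta-\theta^2)\|\psi_j\|^2,\qquad T_j(\mathbf I)\ge T_\varphi(\mathbf I)-2\theta\langle\psi_{\mathbf I},\psi_j\rangle. \tag{8.3}$$

In particular $f_j\in\mathcal F_0(D)$. Let $\mathcal G_j$ be the set of partitions with $T_j(\mathbf I)\le T_j(\mathbf I^j)+\theta\|\psi_j\|^2/2$. Since $\theta$ is small and $\theta D$ is large, (8.1)–(8.3) show that every $\mathbf I\in\mathcal G_j$ satisfies

$$\langle\psi_{\mathbf I},\psi_j\rangle\ge\tfrac12\|\psi_j\|^2,\qquad\|\psi_{\mathbf I}\|\le\sqrt{T_j(\mathbf I)}+\theta\|\psi_j\|\le C\sqrt{D/n}.$$

By the bound on the Gram matrix, a partition belongs to at most $C$ of the sets $\mathcal G_j$.

The likelihood ratio of a sample from $f_j$ against $\varphi$ has second moment at most $\exp(\theta^2D)=\sqrt m$. For any rule, two applications of the Cauchy–Schwarz inequality give

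$$\frac1m\sum_j{\Pr}_j(\tilde{\mathbf I}\in\mathcal G_j)\le m^{1/4}\Big(\frac1m\sum_j{\Pr}_\varphi(\tilde{\mathbf I}\in\mathcal G_j)\Big)^{1/2}\le Cm^{-1/4}\le\frac12.$$

For some $j$, therefore, $E_j[T_j(\tilde{\mathbf I})-T_j^*]\ge\theta\|\psi_j\|^2/4\ge c\sqrt{D\log D}/n$. This proves (2.5).

*The whole line.* Let $\delta=1/(4n)$ and let $\lambda\ge5$ be large. For $\zeta\in\{0,1\}^D$ put

$$y_j=\lambda^j+\zeta_j\delta,\qquad f_\zeta=\sum_{j=1}^D1_{(y_j,\,y_j+1/D]}.$$

One regular partition nearly fits all these intervals. The construction is the usual one showing that periodic sets have infinite Vapnik–Chervonenkis dimension. Put $z_0=D$, and let $z_j$ be the least number not below $z_{j-1}$ for which $z_jy_j$ is an integer. Then $z_j-z_{j-1}\le1/y_j$, so $z_D-D$ and all the numbers $(z_D-z_j)y_j$ are $O(1/\lambda)$. The partition with $b=0$ and $h=1/z_D$ thus has a breakpoint within $O(1/\lambda)$ of each of the $2D$ endpoints. Fix $\lambda$ so large that $T^*\le(D+1)/n$ for every $\zeta$. Then $f_\zeta\in\mathcal F(D)$.

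Next, every regular partition satisfies

$$T(\mathbf I)\ge D/n+B(\mathbf I)/2. \tag{8.4}$$

This is clear for $h\le1/D$. For $1/D<h\le2$ each cell has probability at most $1/D$. Then $B\ge1-1/(Dh)$, and so $D/n-1/(nh)\le B/4$. For $h>2$ we have $B\ge1/2\ge2D/n$.

Given $\tilde{\mathbf I}$, put $\tilde\zeta_j=1$ if it has a breakpoint at distance less than $\delta/2$ from $\lambda^j+\delta$, and $\tilde\zeta_j=0$ otherwise. Suppose that $h\ge4\delta$ and $\tilde\zeta_j\ne\zeta_j$. Then $(y_j-\delta/2,y_j+\delta/2)$ contains no breakpoint, and it contributes at least $\delta/4$ to $B$. If instead $h<4\delta$, then $T>1$. In both cases

$$T(\tilde{\mathbf I})-D/n\ge\frac\delta8\,\#\{j:\tilde\zeta_j\ne\zeta_j\}.$$

Changing one coordinate of $\zeta$ changes the law of the sample by at most $n\delta=1/4$ in total variation. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the expected number of errors is at least $3D/8$ for some $\zeta$. For this $\zeta$,

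$$E[T(\tilde{\mathbf I})-T^*]\ge\frac{3D}{256n}-\frac1n,$$

which proves (2.6). ∎

## 9. Discussion and related topics

The quantity (2.3) reflects the two constructions in Section 8. Within an interval $J$, the freedom to choose width and origin costs a logarithm of the number of cells. Outside $J$, the proof allows the breakpoints to be placed independently in different regions, and the cost is controlled by $P(J^c)$. For a fixed density this probability can be made small, which is why Theorem 2 needs no tail condition. It cannot be made small uniformly, and (2.6) shows that this obstacle affects every rule.

A bias condition $B(\mathbf I)\ge c\min(h^\beta,1)$ of the type used by Stone (1985) forces $nR^*$ to grow at least as a power of $n$. Theorem 2(a) then gives almost sure optimality on the line for unbounded densities and for the full family. When $nR^*$ grows more slowly, we have proved convergence in mean and in probability only.

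The constants have not been optimized. The lower bounds concern the risk function at the chosen partition, and we do not claim them for the realized loss. We have studied direct minimization of (1.1); the variant in Rudemo's simulations, which first averages the criterion over origins, is not covered. The arguments of Section 5 use the order structure of the line, and an extension to rectangular cells in several dimensions would need a replacement for Lemmas 4 and 5.
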